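\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eps}{\varepsilon}

\title{Post-Processing Cannot Make Lazy Training Robust,\\ up to a Tight Width Threshold}
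\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang22} showed that lazily trained two-layer ReLU networks have adversarial examples at distance $O(1/\sqrt d)$. We show that the same is true of \emph{every classifier that can be computed from the trained weights}. After $n$ steps of lazy SGD on noisy inputs, a single rotation of the input space, within $O(1/\sqrt d)$ of the identity, reduces all such classifiers to guessing. This holds up to width of order $(nd\log(nd))^2$, and that order is exact: beyond it, we extract a perfectly robust classifier from the weights of a non-robust network. For smooth activations the impossibility holds at every fixed depth, for all data distributions, and with no upper limit on the width.
\end{abstract}

\section{Introduction}

A network that turns out to be fragile is often patched instead of retrained. One can average its predictions over input noise \citep{cohen19}, prune or quantize it, distill it on synthetic inputs, or adapt it at test time \citep{croce22}. Such defenses are usually evaluated, and often broken, one at a time \citep{athalye18}.

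The fragility of the unpatched network is well understood near initialization. A random network on unit vectors in $\R^d$ is fooled by a perturbation of size about $1/\sqrt d$ \citep{daniely20,bubeck21,bartlett21,montanari22}. \citet{wang22} extended this to two-layer ReLU networks of width $m$ in the \emph{lazy regime}, where each neuron moves by $O(1/\sqrt m)$. These networks can generalize well, and yet their robust error is close to one.

That theorem is about one classifier, the network itself, and it leaves open that the flaw is superficial. The network has learned the task, and its large input gradient is inherited from the initialization. On simple tasks, subtracting the initial weights yields a robust classifier at once. But whoever receives a trained model typically has neither its initialization nor its data. \emph{Can a robust classifier be extracted from the trained weights alone?}

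We determine how far the lower bound of \citet{wang22} extends in this direction. For ReLU networks trained by lazy SGD on $n$ noisy samples, we prove that no function of the weights is robust at any radius much larger than $1/\sqrt d$, whatever its form or running time. One attack works against all of them. It is a small rotation that depends on neither the defense nor the test point. The result covers tasks that the network learns accurately and that a linear classifier solves with constant margin, and it persists however large $n$ is.

The theorem requires $m=O((nd\log(nd))^2)$, and we show that this is necessary up to a constant factor. For wider networks we construct a defense with zero robust error at constant radius. The threshold is caused by the kink of the ReLU. For smooth activations it disappears, and our lower bound then extends to deep networks, arbitrary data and arbitrary batch schedules.

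Section~\ref{sec:prelim} describes the model and earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:concl} lists open questions. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\bS^{d-1}$ for the unit sphere. The uniform law on the rotation group $\SO(d)$ is $\Haar$, and $\KL$ is relative entropy. The law of the weights at initialization is $\gamma$. For a function, $\|\cdot\|_p$ is the $L^p$ norm under $\gamma$, or under the standard Gaussian if its domain is $\R^m$. The constant $C$ may change from line to line.

\subsection{Problem Setup}

We use the network of \citet{wang22},
\[
f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(w_s^\top x),\qquad \sigma(z)=\max\{0,z\},\quad \sigma'(z)=\mathbf 1[z>0].
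\]
The signs $a_s$ are uniform and stay fixed, and the columns of $W_0\in\R^{d\times m}$ are $w_{s,0}\sim\cN(0,I_d)$, all independent. Let $\cD$ be a distribution on $\bS^{d-1}\times\{\pm1\}$. Let $\ell(z)=\log(1+e^{-z})$ and $g=-\ell'$, so that $0<g<1$ and $|g'|\le1/4$.

\begin{definition}[Lazy SGD]
Fix $C_0>0$, let $n\ge C_0$, and set $\eta=C_0/n$. Given independent samples $(x_t,y_t)\sim\cD$, for $t=1,\dots,n$ set
\[
w_{s,t}=w_{s,t-1}+\frac{\eta}{\sqrt m}\,g_t\,y_t\,a_s\,\sigma'(w_{s,t-1}^\top x_t)\,x_t,\qquad g_t=g\big(y_tf(x_t;W_{t-1})\big).
\]
The output is $\theta=(a,W_n)$.
\end{definition}

This is SGD on the logistic loss. All iterates satisfy $\|w_{s,t}-w_{s,0}\|\le C_0/\sqrt m$, which is the lazy regime of \citet{wang22}.

\begin{definition}[Noisy inputs]
For $\rho\in(0,1)$, a distribution is \emph{$\rho$-noisy} if $x=\sqrt{1-\rho^2}\,c+\rho\,\xi$, where $(c,y)$ has an arbitrary law on $\bS^{d-1}\times\{\pm1\}$ and, given $(c,y)$, the vector $\xi$ is uniform on the unit sphere of $c^\perp$.
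\end{definition}

Our running example is the \emph{two-cluster task} $\cD_\mu$, where $\mu\in\bS^{d-1}$, $y$ is uniform, $c=y\mu$ and $\rho=1/2$. Any two points in its support satisfy
\begin{equation}\label{eq:cluster}
yy'\,x^\top x'\ge 1/2 .
\end{equation}
So a single labeled example gives a linear classifier that is robust at every radius below $1/2$.

A \emph{defense} is any measurable function $\Psi(\theta,z)\in\{\pm1\}$ of the trained weights and an input $z$. It may use independent random coins. Its robust error at radius $R$ is
\[
L_R(\Psi,\theta;\cD)=\Pr_{(x,y)\sim\cD}\big(\exists z:\ \|z-x\|\le R,\ \Psi(\theta,z)\ne y\big).
\]
A defense that knew the task could ignore the weights, so something must be withheld from it. We withhold only the orientation. The task is $U\cD$, the law of $(Ux,y)$, with $U\sim\Haar$. The defense may depend on $\cD$ and on all hyperparameters, but not on $U$.

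\begin{definition}[Erasable training]
Let $U\sim\Haar$ and let $\theta$ be the output of a training procedure on $U\cD$. The procedure is \emph{$(r,\eps)$-erasable} on $\cD$ if there is a random $Q\in\SO(d)$, jointly distributed with $(U,\theta)$, such that
\begin{enumerate}
\item $\E\|Q-I_d\|_F^2\le r^2$, and
\item $(\theta,QU)$ is within total variation distance $\eps$ of a pair whose second component is $\Haar$ and independent of the first.
\end{enumerate}
\end{definition}

In words, applying $Q$ to the inputs produces a task that is unrelated to the weights.

\subsection{Related Work}

\paragraph{Adversarial Examples near Initialization.}
The closest result is that of \citet{wang22}, which holds for all weights in the lazy regime when $d^{2.4}\le m\le O(\exp(d^{0.24}))$. For random networks, \citet{montanari22} removed the upper bound on the width. \citet{daniely25} used isoperimetry on the rotation group to find adversarial examples in random convolutional networks, and we use the same geometry; see also \citet{daniely26}. \citet{dohmatob22}, \citet{zhu22} and \citet{bombari23} quantify the sensitivity of models in and around the lazy regime. These works analyze particular predictors. To our knowledge, none of them constrains what else can be computed from the weights.

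\paragraph{Lower Bounds for All Classifiers.}
Concentration of measure rules out robust classifiers for some distributions \citep{gilmer18,mahloujifar19}. Transport inequalities and couplings were brought to this subject by \citet{dohmatob19} and \citet{bhagoji19}. When a robust classifier exists, it can be out of reach for lack of samples \citep{schmidt18} or of computation \citep{bubeck19}. \citet{nakkiran19} asks whether a standard classifier can always be converted into a robust one, and gives a computational obstruction. In our setting a simple robust classifier exists, and samples and computation are unlimited. The obstruction is that training transmits too little information.

\paragraph{Information in Trained Weights.}
\citet{clerico25} track the density of randomly initialized gradient descent by a change of variables to prove generalization bounds. We use their computation for a single smooth step. It does not apply to the ReLU, whose update map is discontinuous and not injective. Our composition lemma is a discrete form of an estimate of \citet{cruzeiro83} for flows on Gaussian space, and is akin to the weak triangle inequality for R\'enyi divergence \citep{mironov17}. Our defense for very wide networks locates a training input. Earlier reconstruction methods rely on convergence to a stationary point of the margin problem \citep{haim22} or on knowing the initialization \citep{loo24}.

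\section{Main Results}\label{sec:main}

The critical width is
\[
m_*=\Big(\frac d\eta\,\log\frac d\eta\Big)^2=\Theta\big((nd\log(nd))^2\big).
\]

\begin{theorem}[Main Result]\label{thm:main}
Fix $C_0>0$ and $\rho\in(0,1)$. There is $C=C(C_0,\rho)$ such that, whenever $d\ge C$, $n\ge C_0$ and $m\le m_*/200$, lazy SGD is $(r,\eps)$-erasable on every $\rho$-noisy distribution, with
\[
r^2=\frac{25\,(1+C_0^2/\rho^2)}{d},\qquad \eps=\frac{C}{\sqrt d}.
\]
\end{theorem}

There is no lower bound on the width and no upper bound on the sample size. More data only enlarges the range of widths. The theorem also covers repeated sampling from an arbitrary finite dataset with noise augmentation: let $(c,y)$ follow the empirical distribution.

Unlike the theorem of \citet{wang22}, ours has to name the training algorithm. An arbitrary rule could stay in the lazy regime and write $\mu$ into the low-order digits of the weights. It also has to withhold $W_0$. The vector $(W_n-W_0)a$ is a nonnegative combination of the $y_tx_t$, so by \eqref{eq:cluster} it defines a robust classifier for $\cD_\mu$ whenever it is nonzero.

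\paragraph{Robust Test Error.}
Erasability gives a lower bound for all defenses at once.

\begin{corollary}\label{cor:error}
Suppose that training is $(r,\eps)$-erasable on $\cD$, and that the two labels are equally likely. Let $(x,y)\sim U\cD$ be a fresh test point. Every defense $\Psi$ satisfies $\Pr(\Psi(\theta,Qx)=y)\le\frac12+\eps$, and for every $R>0$,
\[
\E\,L_R(\Psi,\theta;U\cD)\ \ge\ \frac12-\eps-\frac{r^2}{R^2}.
\]
In the setting of Theorem~\ref{thm:main}, the right side is $\frac12-o(1)$ whenever $d\to\infty$ and $R\sqrt d\to\infty$.
\end{corollary}

The value $1/2$ is optimal, since a constant classifier attains it. The attack $x\mapsto Qx$ is linear, keeps inputs on the sphere, and uses neither the label nor the defense. Some defenses commute with rotations, such as Gaussian smoothing, pruning neurons by norm, and low-rank truncation. For these the expected error does not depend on $U$, so the bound holds for $\cD$ itself.

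\paragraph{Tightness of the Radius.}
The lower bound does not come from a failure to learn, and its order $1/\sqrt d$ cannot be reduced.

\begin{proposition}\label{prop:learn}
Fix $C_0\ge1$, and let $d\to\infty$ and $m/d\to\infty$. Lazy SGD on $\cD_\mu$ satisfies
\[
\Pr\big(yf(x;W_n)\le1\big)\le131\,C_0^{-2/3}+o(1).
\]
The defense $\Psi(\theta,z)=\sign(z^\top W_na)$ has expected robust error at most $262\,C_0^{-2/3}+o(1)$ at radius $1/\sqrt d$.
\end{proposition}

\paragraph{Tightness of the Width.}
The width condition can be relaxed by at most a constant factor.

\begin{theorem}\label{thm:repair}
Fix $C_0>0$ and $\eps\in(0,1)$. There is $C=C(C_0,\eps)$ such that, whenever $d\ge C$, $C_0\le n\le e^d$ and $m\ge Cm_*$, some defense $\Psi$ has the following property. For every $\mu$, with probability at least $1-\eps$, the output of lazy SGD on $\cD_\mu$ satisfies $L_{0.4}(\Psi,\theta;\cD_\mu)=0$.
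\end{theorem}

On the two-cluster task, the best radius achievable from the weights therefore jumps from order $1/\sqrt d$ to order one as the width grows by a constant factor. The network itself shows no such jump: by \citet{wang22}, it is non-robust throughout their range of widths.

\paragraph{Beyond Two-Layer ReLU Networks.}
Now let $\sigma$ be any $C^2$ function with $|\sigma(0)|,|\sigma'|,|\sigma''|\le1$, such as softplus or $\tanh$. Consider the network with $H$ hidden layers
\[
h^1=(W^1)^\top x,\qquad h^l=\tfrac1{\sqrt m}(W^l)^\top\sigma(h^{l-1})\quad(2\le l\le H),\qquad f=\tfrac1{\sqrt m}\,a^\top\sigma(h^H).
\]
Here $W^1\in\R^{d\times m}$ and $W^l\in\R^{m\times m}$ start with independent $\cN(0,1)$ entries, and $a$ is as before. We train $W=(W^1,\dots,W^H)$ by $T$ steps $W\leftarrow W-\eta\nabla\cL_t(W)$. Each $\cL_t$ is the average logistic loss on a batch taken from $n$ samples. The batch indices are arbitrary but fixed in advance, so full-batch and multi-epoch training are included.

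\begin{theorem}\label{thm:smooth}
There is $C=C(H)$ such that the following holds for every $C_0>0$ and $d\ge3$. Suppose that $\eta\le1/C$, $\eta T\le C_0$, $m\ge C(1+C_0^2)$ and $n,T\le e^{m/10}$. Then training is $(r,e^{-m/20})$-erasable on every distribution $\cD$, with $r^2=C(1+C_0^2)/d$.
\end{theorem}

Here $C_0$ may grow with $d$. For a defense to gain a constant advantage at a radius $R\gg1/\sqrt d$, these networks must be trained for time $\eta T=\Omega(R\sqrt d)$.

\section{Proof Sketch}\label{sec:sketch}

An arbitrary defense has no gradient to follow, so we study the law of the trained weights. Call a law \emph{$(\kappa,\eps)$-close to $\gamma$} if it is within total variation distance $\eps$ of a law $\pi$ with $\KL(\pi\|\gamma)\le\kappa$. We control three things:
\begin{enumerate}
\item the rotation needed to erase a law that is close to $\gamma$;
\item the change in $\gamma$ caused by one step of SGD;
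\item the accumulation of these changes over $n$ steps.
\end{enumerate}

\subsection{Bounding the rotation}

\begin{lemma}\label{lem:rotation}
Let $d\ge3$. If the output of either training procedure on $\cD$ is $(\kappa,\eps)$-close to $\gamma$, then the procedure is $(r,\eps)$-erasable on $\cD$ with $r^2=8\kappa/(d-2)$.
\end{lemma}

\paragraph{Proof Sketch:}
Since $\gamma$ is rotation invariant, the weights carry at most $\kappa$ nats about $U$, up to the error $\eps$. The group $\SO(d)$ has curvature of order $d$. So the posterior of $U$ can be transported back to $\Haar$ by moving a distance of order $\sqrt{\kappa/d}$, and this transport is the attack.

\subsection{Bounding one step}

\begin{lemma}\label{lem:step}
In the setting of Theorem~\ref{thm:main}, one step of SGD started from $\gamma$ has a density $\Lambda$ with respect to $\gamma$. There is a function $\bar\Lambda\ge0$ such that
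\[
\|\Lambda-\bar\Lambda\|_2\le\frac{C\eta}{\sqrt d},\qquad \|\bar\Lambda\|_p^p\le\exp\Big(\frac{p^2\eta^2}{2\rho^2}\Big)\quad\text{for all }p\ge1 .
\]
\end{lemma}

\paragraph{Proof Sketch:}
If the sample $(x,y)$ is known, the step is easy to detect in a wide network. Active neurons with $a_s=y$ move away from the hyperplane $x^\perp$ while inactive ones stay. This empties a slab that would otherwise hold about $\eta\sqrt m$ neurons. The slab is thin, however, and the noise in $x$ hides its orientation. Finding it costs about $d\log(d/\eta)$ nats, and $m_*$ is the width at which the two quantities balance. We make this precise by a second moment computation.

\subsection{Bounding the whole trajectory}

\begin{lemma}\label{lem:chain}
Let $K_1,\dots,K_T$ be Markov kernels. Suppose that there are nonnegative kernels $\tilde K_t\le K_t$ and functions $M_t\ge1$ with
\[
\gamma\tilde K_t\le M_t\gamma,\qquad \|M_t\|_{2T}^{T}\le A,\qquad \|1-\tilde K_t1\|_2\le\delta .
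\]
If $TA\delta\le1/2$, then $\gamma K_1\cdots K_T$ is $(\log(4A^2),TA\delta)$-close to $\gamma$.
\end{lemma}

\paragraph{Proof Sketch:}
Each step spends $1/(2T)$ of a H\"older exponent. As a result, we only ever analyze a step that starts from the Gaussian law, and never need to describe the law of a later iterate.

\subsection{Repairing a very wide network}

Above the threshold, the slab left by the last sample can be found. The defense in Theorem~\ref{thm:repair} searches for an empty slab and classifies with its normal vector. The work lies in excluding spurious slabs, because the neurons interact through the coefficients $g_t$. For each candidate direction we compare training with a second run in which the neurons near the slab have their positions across it erased. The two runs have nearly equal coefficients, which restores enough independence for a union bound.

\section{Conclusion}\label{sec:concl}

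In the regimes we study, lazy training writes a bounded amount of information about the orientation of the task into the weights. That is enough for accuracy, while robustness at radius $R$ needs order $R^2d$ nats. The lower bound of \citet{wang22} therefore extends from the network to everything computed from it, and for the ReLU it does so exactly up to width of order $m_*$.

Three questions remain. Our rotation comes from an optimal coupling, and we do not know whether it can be replaced by an explicit gradient step. Our repair uses exhaustive search, so efficient defenses may fail at every width. Finally, for the ReLU we treat only two layers and steps with fresh input noise. Deep ReLU networks and full-batch training are open.

\appendix
\section{Proof of theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the Markov kernel of one SGD step on $\theta=(a,W)$, so that the output has law $\gamma K^n$. Take $\Lambda$ and $\bar\Lambda$ from Lemma~\ref{lem:step}, and set
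\[
M=\max\{1,\bar\Lambda\},\qquad \tilde K(\theta,d\theta')=\min\{1,M(\theta')/\Lambda(\theta')\}\,K(\theta,d\theta').
\]
Then $\gamma\tilde K=\min\{\Lambda,M\}\gamma\le M\gamma$, and
\[
\|M\|_{2n}^{2n}\le1+\|\bar\Lambda\|_{2n}^{2n}\le2\exp(2C_0^2/\rho^2)=:A^2 .
\]
By Jensen's inequality, and because $\Lambda\ge1$ wherever $\Lambda>M$,
\[
\|1-\tilde K1\|_2^2\le\int(1-M/\Lambda)_+^2\,\Lambda\,d\gamma\le\int(\Lambda-M)_+^2\,d\gamma\le\|\Lambda-\bar\Lambda\|_2^2 .
\]
Apply Lemma~\ref{lem:chain} with $T=n$ and $\delta=C\eta/\sqrt d$. Since $n\eta=C_0$, the output is $(3+2C_0^2/\rho^2,\,C/\sqrt d)$-close to $\gamma$ for large $d$. Lemma~\ref{lem:rotation} completes the proof, as $24/(d-2)\le25/d$ for $d\ge50$.
\end{proof}

We use two standard facts. First, if $\tau$ is a coordinate of a uniform point on $\bS^{j}$, then
\begin{equation}\label{eq:cap}
\Pr(|\tau|\ge u)\le(1-u^2)^{j/2}\qquad(0\le u\le1).
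\end{equation}
The second is Talagrand's transport inequality on the rotation group.

\begin{theorem}[\citealp{otto00}]\label{thm:T2}
Let $d\ge3$. Every probability measure $\pi$ on $\SO(d)$ has a coupling $(U,U')$ with $\Haar$ such that
\[
\E\|U-U'\|_F^2\le\frac{8}{d-2}\,\KL(\pi\|\Haar).
\]
The coupling can be chosen measurably in $\pi$.
\end{theorem}

This is \citet[Theorem 22.14 and Corollary 5.22]{villani09} applied to $\SO(d)$. In the Frobenius metric its Ricci curvature is $(d-2)/4$ \citep[Appendix F]{agz10}, and geodesic distance dominates $\|U-U'\|_F$.

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Let rotations act on the weights by multiplying the first layer on the left. This action preserves $\gamma$ and commutes with training. So if $\theta^\circ$ is the output on $\cD$ and $U\sim\Haar$ is independent of it, then $(U,\theta)$ with $\theta=U\theta^\circ$ has the required joint law.

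By hypothesis there is $\tilde\theta^\circ$, with a law $\pi$ satisfying $\KL(\pi\|\gamma)\le\kappa$, such that $\Pr(\tilde\theta^\circ\ne\theta^\circ)\le\eps$. Take this pair independent of $U$ and put $\tilde\theta=U\tilde\theta^\circ$. Let $\pi_{\tilde\theta}$ be the conditional law of $U$ given $\tilde\theta$. Mutual information is at most the average divergence of the conditional laws from any fixed law. Hence
\[
\E\,\KL(\pi_{\tilde\theta}\|\Haar)=I(U;\tilde\theta)\le\E_U\,\KL(U\pi\|\gamma)=\KL(\pi\|\gamma)\le\kappa .
\]
Given $\tilde\theta$, couple $U$ with $U'\sim\Haar$ by Theorem~\ref{thm:T2}. Then $U'$ is independent of $\tilde\theta$. The rotation $Q=U'U^\top$ satisfies $\E\|Q-I_d\|_F^2=\E\|U'-U\|_F^2\le8\kappa/(d-2)$. Finally, $(\theta,QU)=(\tilde\theta,U')$ with probability at least $1-\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We prove both bounds for fixed $a$ and $(c,y)$. Averaging $\Lambda$ and $\bar\Lambda$ over $(c,y)$ preserves them by Minkowski's inequality, and so does integrating over $a$.

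For $h\in\R^m$ let
\[
v(h)=m^{-1/2}\big(ya_s\sigma'(h_s)\big)_{s\le m},\qquad \Phi(h)=h+\eta\,g\big(v(h)^\top h\big)\,v(h).
\]
A step on $(x,y)$ replaces $h=W^\top x$ by $\Phi(h)$ and leaves the part of $W$ orthogonal to $x$ unchanged. Let $F$ be the density of $\Phi(h)$ with respect to $\cN(0,I_m)$ when $h\sim\cN(0,I_m)$; Step 1 shows that it exists. With $\alpha=\sqrt{1-\rho^2}$,
\[
\Lambda(W)=\E_\xi\,F\big(W^\top(\alpha c+\rho\xi)\big).
\]

\emph{Step 1: a crude bound.} On an open orthant $v$ is constant, and $\Phi$ is injective with Jacobian determinant $1+\eta g'\|v\|^2\ge3/4$. Since $zg(z)\le1/2$ for all $z$, the ratio of the Gaussian densities at $h$ and at $\Phi(h)$ is
\[
\exp\big(\eta\,g(v^\top h)\,v^\top h+\tfrac12\eta^2g(v^\top h)^2\|v\|^2\big)\le e .
\]
Each coordinate moves by at most $\eta/\sqrt m$. So a point $h'$ has preimages in at most $2^{N(h')}$ orthants, where $N(h')=\#\{s:|h'_s|\le\eta/\sqrt m\}$. Thus $F\le4\cdot2^N$. For $m\le m_*/200$ and large $d$ we obtain
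\begin{equation}\label{eq:crude}
\|F\|_2^2\le16\,(1+3\eta/\sqrt m)^m\le e^{3+3\eta\sqrt m}\le e^B,\qquad B:=\tfrac14\,d\log(d/\eta).
\end{equation}

\emph{Step 2: a bound after smoothing.} Let $P_uF(h)=\E F(uh+\sqrt{1-u^2}\,Z)$ with $Z\sim\cN(0,I_m)$. For $0\le u<1$ and $p\ge1$ we claim that
\begin{equation}\label{eq:harnack}
\|P_uF\|_p^p\le\exp\Big(\frac{p(p-1)\eta^2}{2(1-u^2)}\Big).
\end{equation}
This is a dual form of the Harnack inequality of \citet{wang97}. By reversibility, $P_uF$ is the density of the mixture $\E_h\,\cN(u\Phi(h),(1-u^2)I_m)$ with respect to $\E_h\,\cN(uh,(1-u^2)I_m)=\cN(0,I_m)$. For each $h$ the two means are at distance at most $\eta$, so the $p$-th moment of the likelihood ratio of the two components is at most the right side of \eqref{eq:harnack}. This moment is jointly convex in the two laws, which proves the claim.

Set $\bar\Lambda(W)=P_\alpha F(W^\top c)$. The second bound of the lemma is \eqref{eq:harnack} with $u=\alpha$.

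\emph{Step 3: the second moment.} For $u\in[-1,1]$ let $S(u)=\E[F(h)F(h')]$, where $h,h'$ are standard Gaussian vectors with correlation $u$. By the Hermite expansion, $S$ is a power series with nonnegative coefficients and $S(0)=1$. For $0\le u<1$ we have $S(u)=\|P_{\sqrt u}F\|_2^2$, so \eqref{eq:crude} and \eqref{eq:harnack} give
\begin{equation}\label{eq:S}
S(u)\le\exp\big(\min\{\eta^2/(1-u),\,B\}\big).
\end{equation}
Note that $\bar\Lambda=\E[\Lambda\mid W^\top c]$. Let $\tau=\xi^\top\xi'$ for two independent copies of the noise. It is distributed as a coordinate of a uniform point on $\bS^{d-2}$, and
\[
\|\Lambda-\bar\Lambda\|_2^2=\|\Lambda\|_2^2-\|\bar\Lambda\|_2^2=\E\big[S(\alpha^2+\rho^2\tau)-S(\alpha^2)\big].
\]
Write $z_0=\eta^2/\rho^2\le\rho^{-2}$. We split the expectation according to $|\tau|$.

On $\{|\tau|\le1/2\}$ the argument of $S$ has absolute value at most $u_1=1-\rho^2/2$. In the Taylor expansion at $\alpha^2$, the linear term has mean zero by symmetry. This part is therefore at most $\frac12\rho^4S''(u_1)/(d-1)$. All derivatives of $S$ are nonnegative on $[0,1)$, so
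\[
1+\frac{\rho^4}{32}S''(u_1)\le S(u_1+\rho^2/4)\le e^{4z_0}.
\]
Hence this part is at most $16(e^{4z_0}-1)/(d-1)\le C\eta^2/d$.

On $\{|\tau|>1/2\}$ we use $1-|\alpha^2+\rho^2\tau|\ge\rho^2(1-|\tau|)$. By \eqref{eq:S}, the integrand is at most $e^{\min\{Y,B\}}-1$, where $Y=z_0/(1-|\tau|)$. Put $k=(d-2)/2$. By \eqref{eq:cap}, $\Pr(|\tau|>1/2)\le(3/4)^k$ and $\Pr(Y>z)\le(2z_0/z)^k$. So this part is at most
\[
\int_0^Be^z\Pr\big(Y>z,\,|\tau|>\tfrac12\big)\,dz\le8z_0e^{8z_0}(3/4)^k+\int_{8z_0}^B\Big(\frac{2z_0}z\Big)^2\,e^z\Big(\frac{2z_0}z\Big)^{k-2}dz .
\]
The function $e^z(2z_0/z)^{k-2}$ is log-convex, so it is largest at an endpoint. At $z=8z_0$ it equals $e^{8z_0}4^{2-k}$. For large $d$ we have $2z_0/B\le\eta/d$, so at $z=B$ it is at most $(\eta/d)^{d/4-3}$. Also $\int_{8z_0}^\infty(2z_0/z)^2dz=z_0/2$. Thus this part is at most $C\eta^2/d$ as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
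Let $\chi\ge0$, $q\ge1$ and $1/q=1/q'+1/(2T)$. Using Jensen's inequality, the hypothesis, $M_t\ge1$ and H\"older's inequality in turn,
\[
\|\tilde K_t\chi\|_q^q\le\int\tilde K_t(\chi^q)\,d\gamma\le\int M_t\chi^q\,d\gamma\le\|M_t\chi\|_q^q\le\big(\|M_t\|_{2T}\|\chi\|_{q'}\big)^q .
\]
Start at $q=1$ and iterate $t\le T$ times. The exponent stays at most $2$, so $\pi_t=\gamma\tilde K_1\cdots\tilde K_t$ satisfies
\[
\int\chi\,d\pi_t=\|\tilde K_1\cdots\tilde K_t\chi\|_1\le A\|\chi\|_2 .
\]
Taking $\chi=1-\tilde K_{t+1}1$ shows that each step loses mass at most $A\delta$. Taking $t=T$ shows that $\pi_T=\psi\gamma$ with $\|\psi\|_2\le A$. Hence $\|\psi\|_1\ge1-TA\delta\ge1/2$.

Both $\pi=\pi_T/\|\psi\|_1$ and $\gamma K_1\cdots K_T$ dominate $\pi_T$, so their total variation distance is at most $TA\delta$. By Jensen's inequality, $\KL(\pi\|\gamma)\le\log(\|\psi\|_2^2/\|\psi\|_1^2)\le\log(4A^2)$.
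\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Let $V=C_0/\sqrt m$. For unit vectors with $x^\top x'\ge1/2$, a standard Gaussian $w$ satisfies $w^\top x>V$ and $w^\top x'>V$ with probability at least $1/3-V$. Intersections of two halfspaces have VC dimension $O(d)$. So with probability $1-o(1)$, every such pair has at least $m/4$ neurons that are active on both points throughout training.

By \eqref{eq:cluster}, no step decreases any term $ya_s\sigma(w_s^\top x)$, for any $(x,y)$ in the support. Call step $t$ \emph{weak} if $y_tf(x_t;W_{t-1})\le1$. A weak step has $g_t\ge1/4$. On the event above it therefore raises $yf(x;W)$ by at least $\eta/32$ at every point of the support with label $y_t$. For $u\ge1$, each label thus has at most $32(u+1)/\eta+1\le65u/\eta$ weak steps with $|f(x_t;W_0)|\le u$. Since $\E f(x_t;W_0)^2=1/2$, monotonicity gives
\[
\Pr\big(yf(x;W_n)\le1\big)\le\frac1n\sum_{t=1}^n\Pr(t\text{ is weak})\le\frac{130u}{C_0}+\frac1{2u^2}+o(1).
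\]
Take $u=C_0^{1/3}$ to obtain the first claim.

The vector $\beta=W_na/\sqrt m$ satisfies $\beta^\top x=f(x;W_n)-f(-x;W_n)$, and $(-x,-y)$ also has law $\cD_\mu$. So $y\beta^\top x>2$ except with twice the probability above. Finally, $\beta$ is within $C_0$ of a standard Gaussian vector, so $\|\beta\|\le2\sqrt d$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Put
\[
V=C_0/\sqrt m,\qquad g_*=g(C_0+\eps^{-1/2}),\qquad \lambda=g_*\eta/\sqrt m\le V .
\]
The function $\sqrt m/\log m$ is eventually increasing, and $\log m_*\le4\log(d/\eta)$. So for large $C$, the condition $m\ge Cm_*$ gives
\begin{equation}\label{eq:wide}
\lambda m\ge2000\,d\log m .
\end{equation}
Also $nV=C_0^2/(\eta\sqrt m)=o(1)$ as $d\to\infty$.

Call $(\nu,b)\in\bS^{d-1}\times\{\pm1\}$ \emph{vacant} if no neuron has $a_s=b$ and $0<w_{s,n}^\top\nu<\lambda$. The vacant pairs form a compact set. The defense takes the lexicographically first one and predicts $\sign(b\,\nu^\top z)$. If there is none, it predicts $+1$.

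\emph{Step 1: a vacant pair exists.} Training changes $f(x_n;\cdot)$ by at most $C_0$. By Chebyshev's inequality, $g_n\ge g_*$ with probability at least $1-\eps/2$. In that case the last step leaves every neuron with $a_s=y_n$ either at $w_{s,n}^\top x_n\le0$ or at $w_{s,n}^\top x_n>\lambda$. So $(x_n,y_n)$ is vacant.

It remains to show that, with probability $1-o(1)$, every vacant pair has $\|b\nu-y_tx_t\|<0.02$ for some $t$. By \eqref{eq:cluster}, such a pair satisfies $yb\,\nu^\top z\ge0.5-0.02-0.4>0$ for all $(x,y)$ in the support and all $\|z-x\|\le0.4$.

By \eqref{eq:cap}, the points $y_tx_t$ are pairwise at distance at least $0.02$, except with probability $n^2(0.04)^{d-2}=o(1)$. Condition on such a sample. In Steps 2--4, fix a pair $(\nu,b)$ with $\|b\nu-y_tx_t\|\ge0.01$ for all $t$. We show that, except with probability
\begin{equation}\label{eq:fail}
(n+1)e^{-Vm}+e^{-\lambda m/200},
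\end{equation}
some neuron has $a_s=b$ and $w_{s,n}^\top\nu\in[\lambda/5,4\lambda/5]$.

\emph{Step 2: a decoupled run.} Let $\zeta_s=w_{s,0}^\top\nu$ and $J=\{s:|\zeta_s|\le2V\}$. Form $W_0'$ from $W_0$ by subtracting $\zeta_s\nu$ from each column $s\in J$. Run SGD from $W_0'$ on the same sample, with iterates $W_t'$ and coefficients $g_t'$. In both runs, neuron $s$ stays within $3V$ of $w_{s,0}$.

Let $N_t=\{s:|w_{s,0}^\top x_t|\le3V\}$. Each of $|J|,|N_1|,\dots,|N_n|$ is binomial with mean at most $3Vm$. By Chernoff's bound, all are at most $6Vm$ except with probability $(n+1)e^{-Vm}$. Consider this event, and define
\[
k_{jt}=\frac1m\sum_s\sigma'(w_{s,0}^\top x_j)\,\sigma'(w_{s,0}^\top x_t)\,x_j^\top x_t\in[-1,1].
\]
Neurons outside $N_t$ never change their activation on $x_t$. Therefore
\[
\Big|f(x_t;W_{t-1})-f(x_t;W_0)-\eta\sum_{j<t}g_jy_jk_{jt}\Big|\le\frac{|N_t|V}{\sqrt m}+\frac\eta m\sum_{j<t}|N_j|\le12C_0V .
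\]
The first error term comes from linearizing $\sigma$ at $x_t$, and the second from freezing the activations in the updates. The same bound holds for the primed run, with the same $k_{jt}$. Moreover $|f(x_t;W_0)-f(x_t;W_0')|\le2V|J|/\sqrt m\le12C_0V$. Since $|g'|\le1/4$,
\[
|g_t-g_t'|\le9C_0V+\frac\eta4\sum_{j<t}|g_j-g_j'| .
\]
By Gr\"onwall's inequality and \eqref{eq:wide}, for large $d$,
\begin{equation}\label{eq:stable}
V\max_t|g_t-g_t'|\le9C_0^3e^{C_0/4}/m\le\lambda/5 .
\end{equation}

\emph{Step 3: a neuron is predicted to land in the slab.} Let $\Pi=I_d-\nu\nu^\top$. At most one index $t_0$ has $\|b\nu+y_{t_0}x_{t_0}\|<0.01$. If there is none, omit all conditions on $t_0$ below. Every other index has $\|\Pi x_t\|=\frac12\|\nu-x_t\|\|\nu+x_t\|\ge1/200$. Call neuron $s$ \emph{eligible} if
\[
a_s=b,\quad s\in J,\quad |w_{s,0}^\top\Pi x_t|>3V\ \ (t\ne t_0),\quad by_{t_0}w_{s,0}^\top\Pi x_{t_0}\le-V\|\Pi x_{t_0}\| .
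\]
The variables $a_s$, $\zeta_s$ and $\Pi w_{s,0}$ are independent. So neurons are eligible independently, each with probability at least $\frac V2(\frac12-V-600nV)\ge V/8$.

For eligible $s$, define predicted activations $\iota_{s,t}=\sigma'(w_{s,0}^\top\Pi x_t)$ for $t\ne t_0$ and $\iota_{s,t_0}=\mathbf 1[by_{t_0}=-1]$. Put
\[
\bar w_s=w_{s,0}+\frac{\eta}{\sqrt m}\sum_tg_t\,\iota_{s,t}\,by_tx_t,\qquad D_s=\frac{\eta}{\sqrt m}\sum_tg_t'\,\iota_{s,t}\,by_tx_t^\top\nu\in[-V,V].
\]
Let $\cF$ be generated by $(a,J,W_0')$. Eligibility and the $D_s$ are $\cF$-measurable. Given $\cF$, the variables $\zeta_s$ for $s\in J$ are independent, with density at least $1/(5V)$ on $[-2V,2V]$. So each eligible neuron has $\zeta_s+D_s\in[2\lambda/5,3\lambda/5]$ with conditional probability at least $\lambda/(25V)$, independently of the others. The probability that no eligible neuron does so is at most $(1-\lambda/200)^m$. Together with \eqref{eq:stable}, this shows that some eligible $s$ has $\bar w_s^\top\nu\in[\lambda/5,4\lambda/5]$, except with probability \eqref{eq:fail}.

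\emph{Step 4: the prediction is correct.} We check that this neuron has $w_{s,n}=\bar w_s$. For $t\ne t_0$ we have $|w_{s,t-1}^\top x_t-w_{s,0}^\top\Pi x_t|\le3V$, so its true activation is $\iota_{s,t}$. For $t_0$, write $\bar x=by_{t_0}x_{t_0}$. Then
\[
\bar w_s^\top\bar x=(\bar w_s^\top\nu)(\nu^\top\bar x)+\bar w_s^\top\Pi\bar x<0 .
\]
Indeed, the first term is negative because $\bar x$ is close to $-\nu$. The second is nonpositive by eligibility and $\|\bar w_s-w_{s,0}\|\le V$. The vector $\bar w_s-w_{s,t_0-1}$ is a nonnegative combination of the $by_tx_t$, so by \eqref{eq:cluster} its inner product with $\bar x$ is nonnegative. Hence $w_{s,t_0-1}^\top\bar x<0$, which says that the true activation at step $t_0$ is $\iota_{s,t_0}$.

\emph{Step 5: all directions.} Take an $m^{-3}$-net of $\bS^{d-1}$ with at most $m^{4d}$ points. By \eqref{eq:wide}, the sum of \eqref{eq:fail} over the net and over $b$ is at most $2(n+2)m^{-6d}=o(1)$. By Markov's inequality, $\max_s\|w_{s,n}\|\le m$ except with probability $4d/m=o(1)$.

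Now let $\|b\nu-y_tx_t\|\ge0.02$ for all $t$. Steps 2--4 apply to the net point nearest to $\nu$. Passing from that point to $\nu$ changes each inner product with a neuron by at most $m^{-2}<\lambda/5$. So $(\nu,b)$ is not vacant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Constants in this proof depend only on $H$. Condition on the samples. Let $G$ be the set of $W$ with $\|W^l\|\le3\sqrt m$ for $l\ge2$ and $\|(W^1)^\top x_i\|\le2\sqrt m$ for $i\le n$. It is convex, and $\gamma(G^c)\le(H+n)e^{-m/2}$ by Gaussian concentration.

\emph{Derivatives on $G$.} Fix a training input $x_i$. All derivatives are in $W$. Let $D^l=\operatorname{diag}(\sigma'(h^l))$, and let $J^l$ be the Jacobian of $h^l$. Define $b^H=a/\sqrt m$ and $b^{l-1}=m^{-1/2}W^lD^lb^l$. By induction on the layers, on $G$ we have $\|h^l\|\le C\sqrt m$ and $\|J^l\|\le C$. Also $b^l=B^la/\sqrt m$ for a matrix with $\|B^l\|\le C$. None of $h^l,J^l,B^l$ depends on $a$. In particular $\|\nabla f\|\le C$. Differentiating twice in a direction $\dot W$ gives
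\[
\nabla^2f[\dot W,\dot W]=\sum_{l=1}^H\sum_{s=1}^mb^l_s\,\sigma''(h^l_s)\,(J^l\dot W)_s^2+\frac2{\sqrt m}\sum_{l=2}^H\big\langle D^lb^l,\,(\dot W^l)^\top D^{l-1}J^{l-1}\dot W\big\rangle .
\]
The $l$-th form in the first sum has Frobenius norm at most $\|J^l\|^2\|b^l\|\le C$. The $l$-th form in the second has Frobenius norm at most $2m^{-1/2}\|b^l\|\|J^{l-1}\|_F\le C$, because $J^{l-1}$ has rank at most $m$. Its trace is zero, because $h^{l-1}$ does not depend on $W^l$. Thus $\|\nabla^2f\|_F\le C$. Writing $J^l_s$ for the rows of $J^l$,
\[
Z_i:=\tr\nabla^2f-\langle W,\nabla f\rangle=\sum_{l,s}b^l_s\big(\sigma''(h^l_s)\|J^l_s\|^2-\sigma'(h^l_s)h^l_s\big).
\]
This is the inner product of $a$ with a vector of norm at most $C$ that does not depend on $a$. By Hoeffding's lemma, $\E_a\,e^{u|Z_i|}\le2e^{Cu^2}$ for all $W\in G$ and $u\ge0$.

\emph{One step.} On $G$ we have $\|\nabla\cL_t\|\le C$ and $\|\nabla^2\cL_t\|_F\le C$. For small $\eta$, the map $\Phi(W)=W-\eta\nabla\cL_t(W)$ is therefore injective on the convex set $G$. Let $\tilde K_t$ apply $\Phi$ on $G$ and vanish off $G$. By a change of variables, $\gamma\tilde K_t$ has a density $\Lambda_t$ with
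\begin{align*}
\log\Lambda_t(a,\Phi(W))&=-\eta\langle W,\nabla\cL_t\rangle+\tfrac12\eta^2\|\nabla\cL_t\|^2-\log\det(I-\eta\nabla^2\cL_t)\\
&\le\eta\big(\tr\nabla^2\cL_t-\langle W,\nabla\cL_t\rangle\big)+C\eta^2\ \le\ \eta\avg_i|Z_i|+C\eta .
\end{align*}
The average is over the batch. As in \citet{clerico25}, we used $-\log\det(I-X)\le\tr X+\|X\|_F^2$ for symmetric $X$ with $\|X\|\le1/2$. By Jensen's inequality for the average, and since $\eta T\le C_0$,
\[
\int\Lambda_t^{2T}d\gamma=\E\big[\mathbf 1_G\,\Lambda_t(a,\Phi(W))^{2T-1}\big]\le e^{C(1+C_0^2)} .
\]

\emph{All steps.} Apply Lemma~\ref{lem:chain} with $M_t=\max\{1,\Lambda_t\}$, $A=e^{C(1+C_0^2)}$ and $\delta=\gamma(G^c)^{1/2}$. The hypotheses on $n$, $T$ and $m$ give
\[
TA\delta\le A\sqrt{2H}\,e^{-m/10}\le e^{-m/20}\le1/2 .
\]
So the output is $(C(1+C_0^2),e^{-m/20})$-close to $\gamma$, given the samples. Total variation and relative entropy are convex, so this remains true after averaging over the samples. Lemma~\ref{lem:rotation} completes the proof.
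\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Write $x=Ux^\circ$, where $(x^\circ,y)\sim\cD$ is independent of $(U,\theta,Q)$. Replace $(\theta,QU)$ by the independent pair $(\tilde\theta,U')$ in the definition of erasability. This changes probabilities by at most $\eps$. Given $(\tilde\theta,x^\circ,y)$, the point $U'x^\circ$ is uniform on the sphere. Hence $y$ is a fair coin independent of $(\tilde\theta,U'x^\circ)$, and $\Pr(\Psi(\theta,Qx)=y)\le\frac12+\eps$. Since $\|Qx-x\|\le\|Q-I_d\|_F$, Markov's inequality gives
\[
\E\,L_R(\Psi,\theta;U\cD)\ge\Pr\big(\Psi(\theta,Qx)\ne y\big)-\Pr\big(\|Qx-x\|>R\big)\ge\frac12-\eps-\frac{r^2}{R^2}.\qedhere
\]
\end{proof}

\end{document}
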